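# Learning to Integrate Diffusion ODEs Is a Convex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion loss is convex in the outputs of the network. Existing losses that learn the integral of the diffusion ODE from data give up this property, either by using a stop-gradient copy of the model or by being nonconvex. We show that it can be kept. For bounded data, and models whose Jacobian stays below a chosen cap $M$, an explicit Jacobian-dependent weight makes the sum of the diffusion loss and the consistency residual jointly convex in the tangent and the secant. Minimizing over the tangent yields exactly the loss of distillation from a perfect teacher, up to scale and an additive constant. When the true flow obeys the cap on a horizon $T<1$, its secant is the only minimizer at the sampled end times. A second convex loss needs no cap and no derivatives, at the price of a polynomially longer noise input. It uses two network evaluations per example, and inverse-polynomial excess loss guarantees accurate one-step samples for every bounded distribution and every measurable network. In contrast, every single-sample linear least-squares loss with a linear readout needs exponentially small excess for such a guarantee. Convexity refers to network outputs throughout. For linearly parametrized models it gives global convergence of SGD.

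## 1 Introduction

Diffusion and flow matching models [2, 3] learn the velocity, or *tangent*, of an ODE that carries noise to data. Their training is a fixed convex problem in function space: neither the inputs nor the targets depend on the model. Sampling is expensive, however. With black-box access to $L^2$-accurate scores, the worst case takes about $\sqrt d$ evaluations in dimension $d$ [4, 5].

Few-step methods instead learn the average velocity between two times, which Liu and Yue [1] call the *secant*. Their aim is to make this training as stable as diffusion training, and their secant losses keep the diffusion target for that reason. Part of each training example is still produced by a stop-gradient copy of the model, so training is a fixed-point iteration, and their theorems cover only short intervals. This leaves a basic question. **Can a one-step generator be learned from the diffusion target by minimizing one fixed convex loss?**

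There is an apparent obstruction. The secant solves a transport equation whose coefficient is the unknown tangent, so the residual of this equation multiplies two unknowns. No constant weight on the squared residual gives a convex loss.

In this work we answer the question affirmatively for data supported in a ball.

- **An exact convex loss for the secant** (Theorem 2). Take one coordinate of the learned flow map, with spatial gradient $p$, and divide its squared residual by $M^2-\|p\|^2$. Added to the diffusion loss, this is jointly convex on models with $\|p\|<M$. Its excess bounds the error of the flow map on the whole time interval. This is the largest weight of its kind that gives convexity (Proposition 3).
- **A convex loss without regularity assumptions** (Theorem 4). If the generator receives additional noise, two evaluations at model-independent inputs suffice. The sampling error is polynomially controlled by the excess loss, with no Lipschitz assumption on the score or the network. Every accurate diffusion model can be unrolled into a network with small excess loss.
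- **Least squares is not enough** (Theorem 5). For any linear least-squares loss that sees one data point per example and has a linear readout, excess $\varepsilon$ permits error of order $1/\log(1/\varepsilon)$.

Corollary 6 turns the first two results into end-to-end guarantees for SGD on linearly parametrized models.

## 2 Related Work

**Few-step distillation and training.** Consistency models [6], MeanFlow [7] and secant losses [1] use stop-gradients. The closest work to ours is by Boffi, Albergo and Vanden-Eijnden. Their Eulerian distillation loss [8] is convex once a teacher is given, and they bound the sampling error by integrating its residual along trajectories. We reuse that argument. Their self-distillation objective [9] replaces the teacher by the learned tangent, which destroys convexity. Our first loss is a reweighting of it. Shen et al. [10] show that the true flow map is the unique stationary point of several stop-gradient objectives over a nonparametric class. Convexity gives a guarantee of a different kind, which survives restriction to any convex model class, including a misspecified one. Yakovlev [11] proves statistical rates for self-distillation. To our knowledge, no teacher-free convex loss for the flow map was known.

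**Convex losses for other transport maps.** Quantile regression and the dual problems of optimal transport are convex [12, 13]. For continuous multivariate data, their standard forms involve an inner maximization or exponential weights. Their solutions are not the diffusion flow map, and we know of no efficient way to compute them from a diffusion model.

**Sources of our techniques.** Squaring a residual that contains a conditional expectation is the double-sampling problem of reinforcement learning, usually handled by a min–max game [14]. We obtain a joint minimization through a quadratic sup-convolution, a classical operation [15] also used in robust training [16]. Our second loss combines the sign-flip transition of the Barker proposal [17], calibration of the hinge loss [18], and the "big-M" relaxation of integer programming.

## 3 Diffusion Models

Throughout, the data law $\mu$ is supported in the ball of radius $R>0$ about the origin in $\mathbb R^d$. For independent $x\sim\mu$ and $z\sim\mathcal N(0,I)$, put
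$$x_t=(1-t)z+tx,\qquad u=x-z,\qquad v(y,t)=\mathbb E[u\mid x_t=y].$$
Time $0$ is noise, time $1$ is data, and $u$ is the diffusion target. The tangent $v$ minimizes the diffusion loss $\mathbb E\|v_\theta(x_t,t)-u\|^2$.

Let $X(y,t,s)$ be the solution at time $s$ of $\dot Y=v(Y,\cdot)$ started from $y$ at time $t$. The secant $f$ is defined by
$$X(y,t,s)=y+(s-t)f(y,t,s),\qquad f(y,t,t)=v(y,t).$$
We write $\nabla$ for the derivative in $y$, and use the operator norm for matrices. The following facts are standard.

**Proposition 1.** *The map $X(\cdot,t,s)$ carries the law of $x_t$ to the law of $x_s$. For $0\le t\le s\le T<1$ it is smooth, and*
$$\|\nabla X\|\le M_T:=\exp\!\Big(\frac{R^2T^2}{2(1-T)^2}\Big).$$
*Almost every trajectory is absolutely continuous on $[0,1]$, which defines $X$ at $s=1$.*

## 4 Learning the Integral with Convex Losses

### 4.1 Parametrization

Fix a horizon $T\in(0,1]$, a law $\pi$ on $(0,T]$ for the end time, a cap $M>1$, and $m\in\{1,\dots,d\}$. A training example consists of $x$, $z$, times $s\sim\pi$ and $t\sim\mathcal U(0,s)$, and an independent *probe* $P$. The probe is the $m\times d$ matrix that selects $m$ distinct, uniformly random coordinates.

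A model has two heads:

- a secant $f_\theta(y,t,s)$, which is $C^1$ for $0\le t\le s\le T$ and defines $X_\theta=y+(s-t)f_\theta$;
- a measurable tangent $v_\theta(y,t,s,P)$, which may be tied to $f_\theta(y,t,t)$.

The model is *admissible* if $\|P\nabla X_\theta\|<M$ everywhere, for every probe. Admissible pairs of functions form a convex set.

### 4.2 Convexity by Reweighting

The true flow map satisfies $\partial_tX+(\nabla X)v=0$. With a perfect teacher, one could therefore minimize
$$\mathcal L_{\rm Ideal}=\mathbb E\,\big\|\partial_tX_\theta+(\nabla X_\theta)\,v\big\|^2,\tag{1}$$
where all functions are evaluated at $x_t$. Without a teacher we can only compute
$$w=P\,\partial_tX_\theta,\qquad J=P\,\nabla X_\theta,\qquad r=w+Jv_\theta .$$
Here $r$ is the usual consistency residual, restricted to the probed coordinates. We define *convex secant training by reweighting* (CSTR) through
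$$\mathcal L_{\rm CSTR}=\mathbb E\Big[\|v_\theta-u\|^2+r^\top\big(M^2I-JJ^\top\big)^{-1}r\Big].\tag{2}$$
Gradients pass through every term, including the weight. The *excess* is $\mathcal E_{\rm R}=\mathcal L_{\rm CSTR}-\mathbb E\|v-u\|^2\ge0$.

> **Algorithm 1: one CSTR update ($m=1$)**
> 1. Sample $x,z,s,t$ and a coordinate $i$.
> 2. By one backward pass, compute the time derivative $w$ and the spatial gradient $p$ of $X_\theta(x_t,t,s)_i$.
> 3. Take a gradient step on $\displaystyle \|v_\theta-(x-z)\|^2+\frac{(w+\langle p,v_\theta\rangle)^2}{M^2-\|p\|^2}$.

**Theorem 2 (CSTR).** *The following hold on admissible models.*

1. *For every training example, the loss in (2) is jointly convex in $(f_\theta,v_\theta)$.*
2. *For every $f_\theta$, minimizing over all measurable tangent heads gives*
$$\min_{v_\theta}\mathcal E_{\rm R}=\frac{m}{dM^2}\,\mathcal L_{\rm Ideal}.$$
3. *Every model satisfies*
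$$\mathbb E_{s\sim\pi}\,\sup_{t\le s}\,\mathbb E\|X_\theta(x_t,t,s)-X(x_t,t,s)\|^2\le\frac{dM^2}{m}\,\mathcal E_{\rm R}.$$
*In particular, if $T=1$ and $\pi=\delta_1$, the law $\hat\mu$ of $z+f_\theta(z,0,1)$ satisfies $W_2^2(\hat\mu,\mu)\le (d/m)M^2\mathcal E_{\rm R}$.*
4. *Suppose $T<1$ and $\|\nabla X\|<M$ for $t\le s\le T$, as is always the case when $M>M_T$. Then $(f,v)$ has zero excess. Every minimizer has $f_\theta(y,t,s)=f(y,t,s)$ for $\pi$-almost every $s$, all $t\le s$ and all $y$.*

**Remark.** The proof rests on an identity. The loss of one example equals
$$\sup_{c\in\mathbb R^d}\Big\{\frac{\|w+Jc\|^2}{M^2}+2\langle v_\theta,\,c-u\rangle+\|u\|^2-\|c\|^2\Big\}.\tag{3}$$
In this form the product $Jv_\theta$ has disappeared. The tangent head enters linearly, as a Lagrange multiplier for the constraint $c=\mathbb E[u\mid x_t]$. The cap makes the supremum finite and available in closed form, so no adversary is trained.

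The next result shows that neither the cap nor the form of the weight is arbitrary.

**Proposition 3.** *Let $D$ be a positive $C^2$ function on an open convex set $\Omega\subseteq\mathbb R^d$. The function*
$$(v,w,p)\mapsto\|v-u\|^2+\frac{(w+\langle p,v\rangle)^2}{D(p)}$$
*is convex on $\mathbb R^d\times\mathbb R\times\Omega$ if and only if $D(p)+\|p\|^2$ is concave. In that case $D$ is not constant and $\Omega$ is bounded. If moreover $\Omega=\{\|p\|<M\}$, then $D(p)\ge M^2-\|p\|^2$.*

### 4.3 Convexity by Gating

CSTR differentiates the network, and an irregular flow may require a very large $M$. We now remove both features. We add a little noise to the ODE and discretize it so that each step chooses between two points known in advance. The model then only has to learn a sign.

Fix $\sigma>0$ and an integer $K\ge1$. Put $h=1/K$, $t_k=kh$ and $\gamma=\sqrt h/\sigma$. With an independent $z'\sim\mathcal N(0,I)$, let
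$$y_k=x_{t_k}+\sigma\sqrt{t_k}\,z',\qquad v_k(y)=\mathbb E[u\mid y_k=y].$$
Since $y_k$ is $t_kx$ plus Gaussian noise, $v_k(y)$ is a known affine function of $y$ and the ordinary denoiser $\mathbb E[x\mid y_k=y]$.

The *seeds* $\xi_k=(e_k,\tau_k)$, for $0\le k<K$, consist of independent variables with $e_k\sim\mathcal N(0,I)$ and $\Pr(\tau_k\le b)=(1+\tanh b)/2$. Write $\xi_{k:}=(\xi_k,\dots,\xi_{K-1})$.

On input $(k,y,\xi_{k:})$ the network returns a predicted sample $F_k\in\mathbb R^d$ and a *gate* $g_k\in\mathbb R$. We set $F_K(y)=\Pi y$, where $\Pi$ is the projection onto the ball of radius $R$. Generation is the single evaluation $F_0(z,\xi_{0:})$.

> **Algorithm 2: one update of convex secant training by gating (CSTG)**
> 1. Independently sample $x,z,z'$, the seeds, a uniform $k\in\{0,\dots,K-1\}$ and a uniform sign $\beta$.
> 2. Set $a=\gamma\langle x-z,e_k\rangle-\tau_k$.
> 3. Evaluate $(F,g)=(F_k,g_k)(y_k,\xi_{k:})$ and $F'=F_{k+1}(y_k+\beta\sigma\sqrt h\,e_k,\ \xi_{k+1:})$.
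> 4. Take a subgradient step on
> $$\big(|a|-ag\big)_++\Big(\frac{\|F-F'\|}{R}-1+\beta g\Big)_++\Big(\frac{\|F\|}{R}-1\Big)_+.\tag{4}$$

The first term fits the gate to a noisy projection of the diffusion target. The second forces $F=F'$ when $g=\beta$. It is inactive when $g=-\beta$ and both predictions lie in the ball. Let $\mathcal L_{\rm CSTG}$ be the expectation of (4), and let $\mathcal E_{\rm G}$ be its excess over the infimum across all measurable networks.

**Theorem 4 (CSTG).** *For every $\mu$ supported in the ball of radius $R$:*

1. *For every training example, (4) is jointly convex in the network outputs.*
2. *For every measurable network, the law $\hat\mu$ of $F_0(z,\xi_{0:})$ satisfies*
$$W_1(\hat\mu,\mu)\le RK\big(4\mathcal E_{\rm G}+6\sqrt{\mathcal E_{\rm G}}\big)+\frac{4R(R^2+d+2)}{\sigma^2\sqrt K}+\sigma\sqrt d .\tag{5}$$
3. *Let $\hat v$ be any measurable diffusion model with $\frac1K\sum_{k<K}\mathbb E\|\hat v_k(y_k)-v_k(y_k)\|^2\le\varepsilon$. There is a network, computed with at most $K$ calls to $\hat v$ and $O(Kd)$ further operations, for which $\mathcal E_{\rm G}\le\varepsilon/(2K\sigma^2)$.*

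To obtain $W_1\le\delta$ for a given $\delta\le R$, it suffices to have
$$\sigma=\frac{\delta}{3\sqrt d},\qquad K=\Big\lceil\Big(\frac{12R(R^2+d+2)}{\sigma^2\delta}\Big)^2\Big\rceil,\qquad \mathcal E_{\rm G}\le\Big(\frac{\delta}{30RK}\Big)^2 .$$
Both $K$ and the inverse of the required excess are polynomial in $d$, $R$ and $1/\delta$. Part 3 shows that the loss does not ask the network to represent an intractable function: the cost is at most polynomially larger than that of the diffusion model.

### 4.4 Comparison with Least Squares

The diffusion loss is quadratic, and one may ask for this property too. We show that it is incompatible with a guarantee like (5), already for data on $\{-1,1\}$.

Let networks form any real vector space $\mathcal V$. A *linear least-squares loss* assigns to a data point $x$ the value $\|A_xF-b_x\|_H^2$. Here $H$ is a Hilbert space, $A_x:\mathcal V\to H$ is linear, and we normalize $\|b_x\|_H\le1$. Taking $H$ to be an $L^2$ space over the training randomness covers arbitrary corruptions, auxiliary heads, derivatives, and linear combinations of many evaluations. A *linear readout* is a linear map $F\mapsto G_F$ from $\mathcal V$ to real random variables on a fixed probability space. Evaluation at random noise, as in Theorem 4, is an example.

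**Theorem 5.** *For every linear least-squares loss, linear readout and $\varepsilon\in(0,1]$, there are a law $\mu$ on $\{-1,1\}$ and a network $F$ with excess loss at most $\varepsilon$ such that*
$$W_1\big(\mathrm{law}(G_F),\mu\big)\ge\frac1{202\,\big(3+\log_4(1/\varepsilon)\big)}.$$

Guaranteeing error $\delta$ therefore requires excess $e^{-\Omega(1/\delta)}$ for any such loss. For CSTG, an excess polynomial in $\delta$ suffices.

### 4.5 Consequences for Training

**No spurious minima.** On any convex class of models (admissible ones, for CSTR), every local minimum with finite loss is global. This holds whether or not the class contains the true map.

**Convergence of SGD.** Suppose the outputs are linear in a parameter $\theta$ from a Hilbert space, as in kernel models, random features or last-layer training. Fix $B\ge1$. Run $n$ steps of SGD from $0$ with fresh examples, projecting onto $\|\theta\|\le B$, and average the iterates. Let $\varepsilon_B$ be the infimum of the relevant excess over this ball.

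**Corollary 6.** *With the step size given in the proof:*

1. *For CSTR, take $m=1$, $T=1$, $\pi=\delta_1$ and $M=4B$. Assume that $\|f_\theta\|$, $\|\partial_tf_\theta\|$, $\|\nabla f_\theta\|$ and $\|v_\theta\|$ are everywhere at most $\|\theta\|$. Then*
$$\mathbb E\,W_2^2(\hat\mu,\mu)\le16dB^2\Big(\varepsilon_B+\frac{B\,(6B+2\sqrt{R^2+d})}{\sqrt n}\Big).$$
2. *For CSTG, assume $K\sigma^2\ge R^2+d$, and $|g_k|\le\|\theta\|$ and $\|F_k\|\le R\|\theta\|$ for $k<K$. Then (5) holds for $\mathbb E\,W_1(\hat\mu,\mu)$ with $\mathcal E_{\rm G}$ replaced by $\varepsilon_B+6B/\sqrt n$.*

Neither statement requires a well-conditioned feature covariance or a model class closed under a bootstrapping update.

## 5 Limitations

As with the diffusion loss, convexity in the outputs does not imply convexity in the weights of a deep network. CSTR requires the cap to be enforced, and our general sufficient value $M_T$ is exponentially large. CSTG has no cap, but it learns a noisy version of the flow. Its input contains $K(d+1)$ additional random numbers, and its polynomial constants are far too large for practice. Theorem 5 does not cover nonlinear readouts or losses that couple several data points. We report no experiments.

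## 6 Conclusion

For bounded data, a one-step generator can be trained from the diffusion target by minimizing a single convex loss, with no teacher and no stop-gradient. Under a Jacobian cap, an explicit weight achieves this for the secant of the diffusion ODE and reproduces distillation from a perfect teacher. With additional input noise, a gated loss achieves it without regularity assumptions, with a polynomial guarantee that linear least squares cannot match.

## Appendix A: Proofs

We use the convention $\operatorname{sgn}0=1$.

### A.1 Proof of Proposition 1

For $t<1$ we have $v(y,t)=(\mathbb E[x\mid x_t=y]-y)/(1-t)$. This function is smooth, and
$$\nabla v=\frac{t}{(1-t)^3}\operatorname{Cov}(x\mid x_t=y)-\frac{I}{1-t}.$$
So $v$ is globally Lipschitz in $y$ for $t\le T<1$. Its flow is smooth and transports the laws of $x_t$ by the continuity equation [3]. Since $\nabla v\preceq tR^2(1-t)^{-3}I$, Grönwall's inequality gives $\|\nabla X\|\le M_T$.

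The trajectory $Y_t=X(z,0,t)$ satisfies $\mathbb E\int_0^1\|\dot Y_t\|\,dt\le\mathbb E\|u\|<\infty$. It is therefore almost surely absolutely continuous on $[0,1]$, and its limit $Y_1$ has law $\mu$. ∎

### A.2 Proof of Theorem 2

**The identity.** Let $\|J\|<M$ and $r=w+Jv_\theta$. Consider
$$\phi(c)=\frac{\|w+Jc\|^2}{M^2}-\|c-v_\theta\|^2 .$$
With $c=v_\theta+\zeta$,
$$M^2\phi=\|r\|^2+2r^\top J\zeta-\zeta^\top(M^2I-J^\top J)\zeta .$$
This is strictly concave in $\zeta$, with maximum $r^\top[I+J(M^2I-J^\top J)^{-1}J^\top]r$. By the singular value decomposition, the bracket equals $M^2(M^2I-JJ^\top)^{-1}$. Hence
$$r^\top(M^2I-JJ^\top)^{-1}r=\max_c\phi(c).\tag{6}$$
Setting the gradient of $\phi$ to zero shows that $c$ is the maximizer exactly when
$$v_\theta=c-M^{-2}J^\top(w+Jc).\tag{7}$$

**Part 1.** Adding $\|v_\theta-u\|^2$ to (6) gives (3). For each fixed $c$, the expression in braces in (3) is convex in $(w,J,v_\theta)$, so the supremum is convex as well. Finally, $(w,J)$ is an affine function of $f_\theta$.

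**Part 2.** Given $(x_t,t,s,P)$, the target $u$ has mean $v=v(x_t,t)$. Therefore
$$\mathcal E_{\rm R}=\mathbb E\Big[\|v_\theta-v\|^2+\max_c\phi(c)\Big].$$
Choosing $c=v$ cancels the first term and gives
$$\mathcal E_{\rm R}\ge\frac{\mathbb E\|w+Jv\|^2}{M^2}=\frac{m}{dM^2}\mathcal L_{\rm Ideal},$$
where we used $\mathbb E P^\top P=(m/d)I$. By (7), equality holds for the measurable head $v_\theta=v-M^{-2}J^\top(w+Jv)$.

**Part 3.** We follow the trajectory argument of [8]. Fix $s$ and put $\rho=\partial_tX_\theta+(\nabla X_\theta)v$. Along $Y_t=X(z,0,t)$,
$$\frac{d}{dt}X_\theta(Y_t,t,s)=\rho(Y_t,t,s),\qquad X_\theta(Y_s,s,s)=Y_s .$$
By Cauchy–Schwarz and $s\le1$, every $t\le s$ satisfies
$$\|X_\theta(Y_t,t,s)-Y_s\|^2\le s\int_0^s\|\rho(Y_{t'},t',s)\|^2dt'\le\frac1s\int_0^s\|\rho(Y_{t'},t',s)\|^2dt' .$$
Now $Y_s=X(Y_t,t,s)$, and each $Y_{t'}$ has the law of $x_{t'}$. Take the expectation over $z$, the supremum over $t$, and the expectation over $s$. The right side becomes $\mathcal L_{\rm Ideal}$, and part 2 gives the claim. For the Wasserstein bound, couple $X_\theta(z,0,1)$ with $Y_1$.

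**Part 4.** The pair $(f,v)$ is admissible, by Proposition 1 and the hypothesis. It has $r=0$, so its excess is zero. Every minimizer therefore has zero excess.

By part 3, for $\pi$-almost every $s$ and every $t\le s$, the maps $X_\theta(\cdot,t,s)$ and $X(\cdot,t,s)$ agree almost surely under the law of $x_t$. This law has full support and both maps are continuous, so they agree everywhere. Dividing by $s-t$ gives $f_\theta=f$ for $t<s$, and continuity covers $t=s$. ∎

### A.3 Proof of Proposition 3

Call the function $\psi$. Put $r=w+\langle p,v\rangle$ and $\lambda=r/D$. Let primes denote derivatives along a line with direction $(v',w',p')$. Then $r''=2\langle p',v'\rangle$, and
$$\Big(\frac{r^2}{D}\Big)''=\frac2D(r'-\lambda D')^2+2\lambda r''-\lambda^2D''.$$
Adding $2\|v'\|^2$ and completing the square gives
$$\psi''=2\|v'+\lambda p'\|^2+\frac2D(r'-\lambda D')^2-\lambda^2\big(D+\|p\|^2\big)''.$$
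If $D+\|p\|^2$ is concave, this is nonnegative.

Conversely, fix $p$, $p'$ and $v$. Choose $w$ so that $\lambda=1$, then $v'=-p'$, and then $w'$ so that $r'=D'$. Both squares vanish, so convexity of $\psi$ forces $(D+\|p\|^2)''\le0$.

This excludes constant $D$. A concave function lies below an affine one, so $\|p\|^2<D(p)+\|p\|^2$ forces $\Omega$ to be bounded.

Finally, let $\Omega$ be the ball and $\|p\|<M'<M$. The point $p$ lies on a chord with both endpoints of norm $M'$. Concavity along this chord gives $D(p)+\|p\|^2\ge M'^2$. Let $M'\uparrow M$. ∎

### A.4 Proof of Theorem 4

We first show that a Gaussian step with a small random drift is close to a biased choice of sign.

**Lemma 7.** *Let $\omega\in\mathbb R^d$ be sub-Gaussian with mean $\bar\omega$, and let $N\sim\mathcal N(0,I)$ be independent of it, with density $\varphi$. Let $\nu$ be the law of $\omega+N$, and let $\nu'$ have density $(1+\tanh\langle\bar\omega,e\rangle)\varphi(e)$. Then $\mathrm{KL}(\nu\|\nu')\le\frac34\mathbb E\|\omega\|^4$.*

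*Proof.* Let $C_s=\operatorname{Cov}(\omega\mid\sqrt s\,\omega+N)$ and $\mathsf m(s)=\mathbb E\operatorname{tr}C_s$. We use two standard identities for the Gaussian channel [19, 20]:
$$I(\omega;\omega+N)=\tfrac12\int_0^1\mathsf m(s)\,ds,\qquad \mathsf m'(s)=-\mathbb E\operatorname{tr}(C_s^2).$$
We have $\operatorname{tr}(C_s^2)\le(\operatorname{tr}C_s)^2$, and $\operatorname{tr}C_s$ is at most the conditional mean of $\|\omega\|^2$. Jensen's inequality gives $-\mathsf m'\le\mathbb E\|\omega\|^4$. Hence
$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(\bar\omega,I)\big)=\tfrac12\mathsf m(0)-I(\omega;\omega+N)\le\tfrac14\mathbb E\|\omega\|^4 .$$

Put $b=\langle\bar\omega,e\rangle$. Since $1+\tanh b=\exp(b)/\cosh b$,
$$\log\frac{d\mathcal N(\bar\omega,I)}{d\nu'}(e)=\log\cosh b-\tfrac12\|\bar\omega\|^2\le\tfrac12\big(b^2-\|\bar\omega\|^2\big).$$
Under $\nu$, the right side has mean $\frac12\mathbb E\langle\bar\omega,\omega\rangle^2\le\frac12\mathbb E\|\omega\|^4$. Adding the two bounds proves the lemma. ∎

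**Part 1.** Each term of (4) is the positive part of a convex function of $(F,F',g)$. The points of evaluation do not depend on the network.

**Decomposition of the loss.** Define
$$\bar a=\gamma\langle v_k(y_k),e_k\rangle-\tau_k,\qquad g^*=\operatorname{sgn}\bar a .$$
Then $\bar a=\mathbb E[a\mid k,y_k,\xi_{k:}]$. Let $\bar g$ be $g$ clipped to $[-1,1]$, and put $\eta=1-g^*\bar g\in[0,2]$.

We have $(|a|-ag)_+\ge|a|-a\bar g$, with equality when $|g|\le1$. With $L^*=\mathbb E|a|-\mathbb E|\bar a|$, this gives
$$\mathcal L_{\rm CSTG}-L^*\ge\varepsilon_1+\varepsilon_2+\varepsilon_3.\tag{8}$$
Here $\varepsilon_1=\mathbb E[|\bar a|\eta]$, and $\varepsilon_2,\varepsilon_3$ are the expectations of the last two terms of (4). Equality holds if $|g|\le1$ everywhere.

**Part 3.** Given $\hat v$, define
$$g_k=\operatorname{sgn}\big(\gamma\langle\hat v_k(y),e_k\rangle-\tau_k\big),\qquad F_k(y,\xi_{k:})=F_{k+1}\big(y+g_k\sigma\sqrt h\,e_k,\ \xi_{k+1:}\big).$$
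This has the stated cost. Every $F_k$ lies in the ball, so $\varepsilon_3=0$. If $\beta=g$, then $F=F'$. If $\beta=-g$, the second term of (4) is $(\|F-F'\|/R-2)_+=0$. Thus $\varepsilon_2=0$.

Put $b=\gamma\langle v_k,e_k\rangle$ and $\hat b=\gamma\langle\hat v_k,e_k\rangle$. Almost surely, $\eta=2$ when $\tau_k$ lies between $b$ and $\hat b$, and $\eta=0$ otherwise. The density of $\tau_k$ is at most $1/2$, so
$$\mathcal L_{\rm CSTG}-L^*=\varepsilon_1\le\tfrac12\mathbb E(b-\hat b)^2\le\tfrac12\gamma^2\varepsilon=\frac{\varepsilon}{2K\sigma^2}.$$
The case $\hat v=v$, together with (8), shows that $L^*$ is the infimum of the loss. This proves part 3 and identifies the left side of (8) with $\mathcal E_{\rm G}$.

**Part 2.** We proceed in three steps.

*Step 1: the error of one transition.* Regard $g^*$ as a function $g_k^*(y,\xi_k)$. Let $F^*$ be the value of $F'$ for $\beta=g^*$, and put
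$$\Delta_k(y,\xi_{k:})=\|\Pi F-\Pi F^*\|,\qquad H=\Big(\frac{\|F-F^*\|}{R}-1+g^*g\Big)_+ .$$
Since $\beta=g^*$ with conditional probability $1/2$, we have $\mathbb EH\le2\varepsilon_2$. Since $\Pi$ is a contraction into the ball,
$$\Delta_k/R\le\min\{2,\ H+1-g^*g\}\le H+\eta .$$
For the last inequality, note that $\eta\ge1-g^*g$ if $g^*g\ge-1$, and $\eta=2$ otherwise.

For every $\kappa>0$, the density bound on $\tau_k$ gives $\Pr(|\bar a|\le\kappa)\le\kappa$. Hence $\mathbb E\eta\le2\kappa+\varepsilon_1/\kappa$, and optimizing over $\kappa$ yields $\mathbb E\eta\le2\sqrt{2\varepsilon_1}$. As $k$ is uniform,
$$\sum_{k<K}\mathbb E\,\Delta_k(y_k,\xi_{k:})\le RK\big(2\varepsilon_2+2\sqrt{2\varepsilon_1}\big).\tag{9}$$

*Step 2: the ideal chain has almost the training marginals.* Let $\mathsf Q$ be the path law of
$$Y_0=z,\qquad Y_{k+1}=Y_k+g_k^*(Y_k,\xi_k)\,\sigma\sqrt h\,e_k .$$
Realize the training inputs jointly as $y_k=z+t_ku+\sigma W_{t_k}$, for an independent Brownian motion $W$. Let $\mathsf P$ be the law of the Markov chain that starts from $\mathcal N(0,I)$ and whose $k$th transition is the conditional law of $y_{k+1}$ given $y_k$. By induction, its $k$th marginal is the law of $y_k$.

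Compare the increments from a state $y$, divided by $\sigma\sqrt h$.

- Under $\mathsf P$, the increment is $\omega+N$, where $\omega$ has the law of $\gamma u$ given $y_k=y$. This law is a mixture of Gaussians with a common covariance and bounded means, so it is sub-Gaussian. Its mean is $\bar\omega=\gamma v_k(y)$.
- Under $\mathsf Q$, the increment $e$ arises either from $e_k=e$ and $g^*=1$, or from $e_k=-e$ and $g^*=-1$. Each case contributes the density $\frac12(1+\tanh\langle\bar\omega,e\rangle)\varphi(e)$.

Lemma 7 and the chain rule give $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac34K\gamma^4\mathbb E\|u\|^4$. Moreover,
$$\mathbb E\|u\|^4\le(R^2+d)^2+4R^2+2d\le(R^2+d+2)^2.$$
By Pinsker's inequality,
$$\Gamma:=\mathrm{TV}(\mathsf P,\mathsf Q)\le\sqrt{\frac38}\ \frac{R^2+d+2}{\sigma^2\sqrt K}.\tag{10}$$

*Step 3: telescoping.* Let $\Lambda_k$ be the density of $\mathsf Q$ with respect to $\mathsf P$ on the states $0,\dots,k$. Let $\mathcal B$ be the event that $\Lambda_k>2$ for some $k$. Splitting $\mathcal B$ according to the first such $k$ gives $\mathsf P(\mathcal B)\le\mathsf Q(\mathcal B)/2$. It follows that $\mathsf Q(\mathcal B)\le2\Gamma$.

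The states $Y_0,\dots,Y_k$ are independent of $\xi_{k:}$, so a change of measure gives
$$\mathbb E\big[\mathbf 1_{\{\Lambda_k\le2\}}\Delta_k(Y_k,\xi_{k:})\big]\le2\,\mathbb E\,\Delta_k(y_k,\xi_{k:}).$$
Write $F_0=F_0(z,\xi_{0:})$. By the triangle inequality, $\|\Pi F_0-\Pi Y_K\|\le\sum_k\Delta_k(Y_k,\xi_{k:})$. We use this bound outside $\mathcal B$, and the bound $2R$ on $\mathcal B$. The third term of (4) at $k=0$ gives $\mathbb E\|F_0-\Pi F_0\|\le RK\varepsilon_3$. Combining these with (8) and (9),
$$\begin{aligned}\mathbb E\|F_0-\Pi Y_K\|&\le RK\big(\varepsilon_3+4\varepsilon_2+4\sqrt{2\varepsilon_1}\big)+4R\Gamma\\&\le RK\big(4\mathcal E_{\rm G}+6\sqrt{\mathcal E_{\rm G}}\big)+4R\Gamma .\end{aligned}$$

The laws of $\Pi Y_K$ and $\Pi y_K$ are within $2R\Gamma$ in $W_1$. Since $y_K=x+\sigma W_1$, we also have $\mathbb E\|\Pi y_K-x\|\le\sigma\sqrt d$. Adding the three bounds, and using (10) with $6\sqrt{3/8}<4$, proves (5). ∎

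### A.5 Proof of Theorem 5

For $|\alpha|\le1/2$, let $\mu_\alpha$ be the law on $\{-1,1\}$ with mean $\alpha$. Put $n=2+\lceil\log_4(1/\varepsilon)\rceil$.

*Step 1: there are near-minimizers that are polynomial in $\alpha$.* Equip $H\oplus H$ with the squared norm $\frac12(\|q_+\|^2+\|q_-\|^2)$. Define
$$AF=(A_1F,A_{-1}F),\qquad b=(b_1,b_{-1}),\qquad \Sigma(q_+,q_-)=(q_+,-q_-).$$
The expected loss under $\mu_\alpha$ is $\langle AF-b,(I+\alpha\Sigma)(AF-b)\rangle$.

Let $Q$ be the orthogonal projection onto the closure of $A\mathcal V$, and let $S$ be the restriction of $Q\Sigma$ to that closure. Then $\|S\|\le1$ and $\|b\|\le1$. On the closure, the loss is minimized at
$$q(\alpha)=(I+\alpha S)^{-1}(Qb+\alpha Q\Sigma b)=\sum_{j\ge0}\alpha^jq_j,\qquad\|q_j\|\le2 .$$
The excess of any $F$ is at most $\frac32\|AF-q(\alpha)\|^2$.

Choose $F_j\in\mathcal V$ with $\|AF_j-q_j\|\le2^{-n-1}$, and set $F(\alpha)=\sum_{j\le n}\alpha^jF_j$. Then $\|AF(\alpha)-q(\alpha)\|\le3\cdot2^{-n}$. The excess of $F(\alpha)$ under $\mu_\alpha$ is therefore at most $4^{2-n}\le\varepsilon$.

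By linearity of the readout, $G_\alpha:=G_{F(\alpha)}$ is a random polynomial in $\alpha$ of degree at most $n$.

*Step 2: a polynomial of low degree cannot jump.* Let $\delta=\sup_\alpha W_1(\mathrm{law}(G_\alpha),\mu_\alpha)$. We may assume $\delta\le1/8$, since otherwise we are done. Testing against the 1-Lipschitz functions $\big||y|-1\big|$ and $y$ gives
$$\mathbb E\big||G_\alpha|-1\big|\le\delta,\qquad|\mathbb EG_\alpha-\alpha|\le\delta .\tag{11}$$
Hence $|\mathbb E\operatorname{sgn}G_\alpha-\alpha|\le2\delta$. The signs of $G_{1/2}$ and $G_{-1/2}$ therefore differ with probability at least $1/2-2\delta\ge1/4$.

On that event, the trigonometric polynomial $\chi(\vartheta)=G_{(\cos\vartheta)/2}$ has a zero. Let $L=\max|\chi|$. Bernstein's inequality states that $|\chi'|\le nL$. There are two cases.

- If $L\ge4$, then $|\chi|\ge2$ on an arc of length $1/n$ around a maximizer of $|\chi|$.
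- If $L<4$, then $|\chi|\le1/2$ on an arc of length $1/(4n)$ around the zero.

In both cases $\int_0^{2\pi}\big||\chi|-1\big|\,d\vartheta\ge1/(8n)$. Averaging the first inequality of (11) over $\vartheta$ gives
$$\delta\ge\frac14\cdot\frac1{2\pi}\cdot\frac1{8n}>\frac1{202\,n}.$$
Since $n\le3+\log_4(1/\varepsilon)$, some $\alpha$ satisfies the claim. ∎

### A.6 Proof of Corollary 6

We use the standard bound [21]. Suppose a convex objective has unbiased stochastic subgradients with second moment at most $G^2$ on the ball of radius $B$. Then projected SGD from $0$ with step size $B/(G\sqrt n)$ returns an averaged iterate with expected suboptimality at most $BG/\sqrt n$.

**Part 1.** In the notation of Algorithm 1, on the ball we have $\|p\|\le1+B\le2B$, $|w|\le2B$ and $\|v_\theta\|\le B$. Thus every model in the ball is admissible, and
$$D:=M^2-\|p\|^2\ge12B^2,\qquad|r|\le4B^2,\qquad\|\nabla_\theta r\|\le2+B+2B\le5B .$$
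The gradient of the loss of one example has norm at most
$$2(B+\|u\|)+2\,\frac{|r|}{D}\cdot5B+\frac{r^2}{D^2}\cdot2\|p\|\le6B+2\|u\| .$$
So we may take $G=6B+2\sqrt{R^2+d}$. Now apply part 3 of Theorem 2.

**Part 2.** The loss (4) is $(|a|+4)$-Lipschitz in $\theta$, and $\mathbb Ea^2\le\gamma^2(R^2+d)+\pi^2/12\le2$. So we may take $G=6$. The right side of (5) is increasing and concave in $\mathcal E_{\rm G}$, and Jensen's inequality completes the proof. ∎
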